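\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\va}{\mathbf a}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mG}{\mathbf G}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\mU}{\mathbf U}
\newcommand{\mV}{\mathbf V}
\newcommand{\mW}{\mathbf W}
\newcommand{\mX}{\mathbf X}
\newcommand{\mZ}{\mathbf Z}
\newcommand{\mPh}{\mathbf \Phi}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

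\begin{document}

\title{The computational limit of dimensionality-reduced\\ subspace clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projection lowers the cost of subspace clustering, and the known guarantees permit a reduction to about the subspace dimension $d$. We ask how small the projection dimension $p$ can be if clustering is to remain tractable. For $L$ subspaces with $n$ uniformly distributed points each, the labels survive far below $p=d$, so the obstacle is computational. We locate it for mutually orthogonal subspaces, which are trivial to cluster before projection. For $\sqrt d\ll p\ll d$, the critical number of subspaces is
\[
\max_{j\ge2}\ \min\{p^j,\ n(p/d)^j\}
\]
up to a factor $d^{o(1)}$. Above this value, no polynomial of degree $d^\delta$ in the data can tell whether two points share a subspace. Below it, a polynomial-time algorithm clusters all points correctly, provided that $n$ does not lie between $d^{5/3}$ and $d^{5/2}$; in that range our two bounds differ for some $p$. For $n$ proportional to $d$, the critical dimension is $\min\{\sqrt{Ld},d\}$, and a spectral algorithm attains $\sqrt{Ld}$ for arbitrary subspaces with affinities bounded away from one. For $n=d^\beta$ with an integer $\beta\ge3$ and $\sqrt n<L<n$, the critical dimension is $L^{1/\beta}$. For $L\ge n$ it is $d$.
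\end{abstract}

\section{Introduction}

In subspace clustering one is given unlabeled points drawn from several unknown linear subspaces of $\R^m$ and has to group them by subspace \cite{vidal}. Since $m$ is typically large, it is common to multiply the points by a random $p\times m$ matrix first. Heckel, Tschannen, and B\"olcskei \cite{htb} showed that three tractable algorithms tolerate this step as long as $p$ exceeds the subspace dimension $d$ by logarithmic factors. Later analyses of projected data \cite{wws,lg18} likewise need $p$ to be at least of order $d$. This order is called optimal in \cite{htb}, on the grounds that for $p\le d$ every subspace is mapped onto all of $\R^p$; see \cite{rrcr} for related bounds in classification.

That argument does not settle how far the dimension can be reduced. For $p<d$ the projected clusters have the same span, but they have different covariance matrices. In the data model of \cite{htb}, exhaustive search recovers the labels down to $p\approx\sqrt d$ (Proposition~\ref{prop:stat}), a scale familiar from communication complexity \cite{raz}. However, one projects in order to save computation. The relevant limit is therefore that of tractable algorithms, and it is the subject of this paper.

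\paragraph{Formal problem statement and contributions.}
There are $L$ subspaces of dimension $d$, each containing $n$ points drawn uniformly from its unit sphere. One Gaussian matrix is applied to all $N=nL$ points, and the segmentation is to be recovered from the projected points alone. Define
\begin{equation}
L_j=\min\{p^j,\ n(p/d)^j\},\qquad L_+=\max_{j\ge2}L_j ,
\label{eq:Lplus}
\end{equation}
where the maximum is over integers. We prove the following for $\sqrt d\ll p\ll d$.

If $L\gg L_+$, then polynomials of degree $d^\delta$ cannot distinguish a pair of points in the same subspace from a pair in different subspaces. This holds for noiseless data and orthogonal subspaces, so the difficulty is created entirely by the projection. If $L\ll L_+$, then, outside one window of sample sizes, a polynomial of constant degree does distinguish the two cases, and it yields exact clustering in polynomial time. Finally, in the range $L\ll p^2/d$, which is the whole range $L\ll L_+$ when $n$ is proportional to $d$, a spectral algorithm succeeds for general subspaces.

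Thus the dimension needed by these methods depends polynomially on the number of subspaces, a dependence that is not visible at $p\ge d$. The order $d$ of \cite{htb} is the right one when $L\ge n$, for a computational reason. With polynomially fewer subspaces than points per subspace it can be undercut by a power of $d$.

The following heuristic explains \eqref{eq:Lplus}. After scaling, the $\ell$th projected cluster has covariance $\mI+\mathbf\Delta_\ell$, where $\mathbf\Delta_\ell$ resembles a random vector of dimension $p^2$ and squared length $p^2/d$. The moments of order $2j$ contain the tensor $\sum_\ell\mathbf\Delta_\ell^{\otimes j}$. Its terms obscure one another unless $L\ll p^j$, and sampling error obscures them unless $L\ll n(p/d)^j$. Our lower bound shows that combining moments of different orders does not improve on the best of these conditions.

Failure of low-degree polynomials is standard evidence of average-case hardness \cite{kwb,sw}. It is not a lower bound for all algorithms, and exceptions are known \cite{zswb}. Bounds of this kind for clustering isotropic Gaussian mixtures appear in \cite{egv,cv}. Our methods are closest to those of Wein \cite{wein}, who treats the decomposition of a single random tensor by means of a network built on an expander and a triangular linear system. We also use the idea of a dual certificate that depends on the latent variables \cite{sohn}, the indexing of invariants by multigraphs \cite{kmw}, and subgraph counts as estimators \cite{hs}. The new ingredient in the lower bound is one certificate that accounts for interference and sampling error at all orders, in a model without additive noise. Mixtures that differ in their covariances are studied algorithmically in \cite{ghk,bhkx,csdv}, and spectral methods for subspace clustering without projection are analyzed in \cite{lg19,wlsb}. We are not aware of a published computational lower bound on the projection dimension.

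\paragraph{Notation.}
Vectors and matrices are set in boldface. The spectral and Euclidean norms are $\|\cdot\|$, and the Frobenius norm of a matrix or tensor is $\|\cdot\|_F$. Limits refer to $d\to\infty$. The letter $c$ and the constants hidden in $O(\cdot)$ may depend on the parameters $\eps$ and $C$ in \eqref{eq:regime}. The clustering error is the fraction of misassigned points under the best matching of labels.

\section{A brief description of the algorithms}

Let $\mX=[\vx_1\,\dots\,\vx_N]\in\R^{p\times N}$ hold the projected points. Both algorithms split the rows of $\mX$ into blocks of equal size $q$, discarding any remainder. A block $\mX_b$ gives the estimate $\hat\mG^{(b)}=\mX_b^T\mX_b/q$ of the Gram matrix of the original points, and different blocks give independent estimates.

A \emph{pattern} is a connected simple graph $H$ with two nonadjacent distinguished vertices $1$ and $2$, called roots. The other vertices are called inner.

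\medskip
{\bf The pattern counting algorithm:} The input is $\mX$, the numbers $d$ and $n$, and a pattern with $v$ inner vertices and $e$ edges.

{\bf Step 1:} Let $J=\lceil\log^2d\rceil$. Put each point in one of $J$ groups, independently and uniformly. Split the rows into $2eJ$ blocks, two for each pair of a group $\tau$ and an edge $uu'$ of $H$.

{\bf Step 2:} For each pair of points $i\ne i'$ and each $\tau$, compute
\[
f_\tau(i,i')=\sum_{\pi}\ \prod_{uu'\in E(H)}\hat\mG^{(\tau,uu',1)}_{\pi(u)\pi(u')}\,\hat\mG^{(\tau,uu',2)}_{\pi(u)\pi(u')} .
\]
The sum is over the injective maps $\pi$ that send the roots to $i$ and $i'$ and the inner vertices into group $\tau$.

{\bf Step 3:} Join $i$ and $i'$ if $\max_\tau f_\tau(i,i')\ge (n/J)^vd^{-e}/\log d$. Return the connected components.

\medskip
{\bf The spectral algorithm:} The input is $\mX$ and $L$.

{\bf Step 1:} Split the rows into two blocks. Set $\mA_{ii'}=q^2\hat\mG^{(1)}_{ii'}\hat\mG^{(2)}_{ii'}$ for $i\ne i'$, and $\mA_{ii}=0$.

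{\bf Step 2:} Obtain $\mA_L$ from $\mA$ by keeping the positive ones among the $L$ largest eigenvalues and setting all others to zero. Cluster the rows of $\mA_L^{1/2}$ with a constant-factor approximation algorithm for $L$-means \cite{kanungo}.

\medskip
The second algorithm is spectral clustering with a hollowed Gram matrix \cite{afw}, applied to quadratic features. The first runs in polynomial time for a fixed pattern. Its exponent is large, and its role is to establish the threshold.

\section{Main results}

We use the data model of \cite{sc,htb}. The subspaces $\cS_1,\dots,\cS_L$ are fixed and have orthonormal bases $\mU_\ell\in\R^{m\times d}$. The labels $\ell(1),\dots,\ell(N)$ are uniformly random subject to each value occurring $n$ times. The data are
\[
\vy_i=\mU_{\ell(i)}\va_i,\qquad \vx_i=\mPh\vy_i ,
\]
where the $\va_i$ are independent and uniform on the unit sphere of $\R^d$, and the unobserved matrix $\mPh\in\R^{p\times m}$ has independent $\mathcal N(0,1)$ entries. The affinity of two subspaces is $\aff(\cS_k,\cS_\ell)=\|\mU_k^T\mU_\ell\|_F/\sqrt d$. Throughout, $\eps\in(0,1/4)$ and $C\ge1$ are arbitrary constants, and
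\begin{equation}
d\le n\le d^C,\qquad 2\le L\le d^C,\qquad d^{1/2+\eps}\le p\le d^{1-\eps}.
\label{eq:regime}
\end{equation}
We write $\E_1$ and $\E_0$ for expectation conditional on $\ell(1)=\ell(2)$ and on $\ell(1)\ne\ell(2)$, respectively.

We begin with the guarantee for pattern counting. Let
\[
L_-=\max\Big\{\min\big\{L_2,\ (np^6/d^3)^{2/5}\big\},\ \max_{j\ge3}L_j\Big\}.
\]

\begin{theorem}\label{thm:alg}
Suppose that the subspaces are mutually orthogonal and that $L\le d^{-\eps}L_-$. There is a pattern, of size bounded in terms of $\eps$ and $C$, for which the pattern counting algorithm returns the exact segmentation with probability $1-o(1)$. Moreover, for large $d$ there is a polynomial $f(\mX)$ of bounded degree with $\E_1f> d\,(\E_0f^2)^{1/2}$.
\end{theorem}

The lower bound is as follows.

\begin{theorem}\label{thm:low}
There is a $\delta=\delta(\eps,C)>0$ with the following property. Suppose that the subspaces are mutually orthogonal, that $L\ge d^{\eps}L_+$, and that $d$ is large. Then every polynomial $f(\mX)$ of degree at most $d^\delta$ satisfies
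\[
|\E_1f-\E_0f|\le d^{-\delta}\sqrt{\mathrm{Var}_0 f}.
\]
\end{theorem}

The next two statements apply to general subspaces.

\begin{theorem}\label{thm:spec}
Suppose that $\max_{k\ne\ell}\aff(\cS_k,\cS_\ell)\le1-\eps$ and $L\le d^{-\eps}p^2/d$. Then the clustering error of the spectral algorithm tends to zero in probability.
\end{theorem}

\begin{proposition}\label{prop:stat}
Suppose that $\max_{k\ne\ell}\aff(\cS_k,\cS_\ell)\le1-\eps$ and $n/d\to\infty$. Then, throughout the range \eqref{eq:regime}, an exhaustive search over partitions has clustering error tending to zero in probability.
\end{proposition}

Theorem~\ref{thm:alg} is proved in Appendix~\ref{app:alg}, Theorem~\ref{thm:low} in Appendix~\ref{app:low}, and the last two statements in Appendix~\ref{app:spec}. Proposition~\ref{prop:stat} is included to show that the failure in Theorem~\ref{thm:low} is not due to a lack of information.

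If $n\ge d^3/p$, then $L_3\ge p^2\ge L_2$, so $L_-=L_+$. If $n^3\le p^2d^4$, then $L_2=np^2/d^2\le(np^6/d^3)^{2/5}$, and again $L_-=L_+$. The two bounds therefore agree outside the window
\begin{equation}
(p^2d^4)^{1/3}<n<d^3/p ,
\label{eq:window}
\end{equation}
which is contained in $d^{5/3}<n<d^{5/2}$. This gives the following phase transition.

\begin{corollary}\label{cor}
Consider mutually orthogonal subspaces with $p=d^{\alpha+o(1)}$, $n=d^{\beta+o(1)}\ge d$, and $L=d^{\gamma+o(1)}$, where $1/2<\alpha<1$ and $\beta\notin(5/3,5/2)$. Let
\[
\gamma^*=\max_{j\ge2}\ \min\{j\alpha,\ \beta-j(1-\alpha)\}.
\]
If $\gamma<\gamma^*$, the conclusions of Theorem~\ref{thm:alg} hold. If $\gamma>\gamma^*$, the conclusion of Theorem~\ref{thm:low} holds.
\end{corollary}

For $n\le d^{5/3}$ the transition occurs at $p=d\sqrt{L/n}$, whenever this value lies between $\sqrt d$ and $d$. With $n=d^{1+o(1)}$ this is $\sqrt{Ld}$, the square root of the dimension spanned by the data. By Theorem~\ref{thm:spec}, the value $\sqrt{Ld}$ is then also attained for subspaces that intersect or that span the ambient space.

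For $L\ge n$ we have $L_+\le n(p/d)^2\le d^{-2\eps}L$. Theorem~\ref{thm:low} then applies to every $p$ in \eqref{eq:regime} and, by deleting rows, to every smaller $p$. In this regime the dimension $d\log^2N$ that suffices in \cite{htb} is optimal for low-degree methods up to a factor $d^{o(1)}$.

For large $n$ the benefit of additional points comes in steps. Let $j\ge3$. As $n$ grows from $d^j$ to $d^{j+1}/p$, the critical number of subspaces stays at $p^j$. It then grows in proportion to $n$ and reaches $p^{j+1}$ at $n=d^{j+1}$.

Two questions remain open. We do not know the threshold inside the window \eqref{eq:window}. We also do not know whether the range of Theorem~\ref{thm:alg} beyond that of Theorem~\ref{thm:spec} can be reached for subspaces that are far from orthogonal.

\section{Impact of noise}

Suppose that independent $\mathcal N(0,\sigma^2)$ noise is added to the entries of $\mX$. Theorem~\ref{thm:low} continues to hold for every $\sigma$. Indeed, averaging $f$ over the noise gives a polynomial in the noiseless data with the same expectations, and with no larger degree or variance.

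Theorem~\ref{thm:alg} continues to hold for every fixed $\sigma$. In its proof, the Gram matrix $\mG$ is replaced by $\mG+\sigma^2\mI$. The first moment involves no diagonal entries, and each term of the second moment involves a bounded number of them. A constant noise level therefore does not move the transition in Corollary~\ref{cor}.

\appendix

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

We first reduce the theorem to a condition on the cuts of the pattern, and then construct patterns that satisfy it. Put $t=p^2/d$, so that $L_h=\min\{p^h,n(t/p)^h\}$; we use this formula for all real $h\ge0$.

For a set $S$ of edges of $H$, let $h_u$ be the number of edges of $S$ at the vertex $u$, and let $\kappa(S)$ be the number of components of $H-S$ that contain no root. Define
\begin{equation}
W(S)=L^{\kappa(S)}\,(p/t)^{h_1+h_2}\prod_{u\text{ inner}}\frac1{L_{h_u}} .
\label{eq:W}
\end{equation}
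Note that $W(\emptyset)=1$. Let $A=4C+1$. We call $H$ \emph{good} if $W(S)\le d^{-c}$ for all $S\ne\emptyset$, and $W(S)\le d^{-A}$ whenever $S$ separates the roots.

\subsection{A good pattern suffices}

Let $n'=n/J$. With probability $1-o(1)$, each group contains between $n'/2$ and $2n'$ points of each subspace. Fix such groups, the labels, a pair of points, say $1$ and $2$, and the vectors $\va_1,\va_2$. The variables $f_\tau(1,2)$ are then independent, since they use different rows and different further points. Let $f$ be one of them, and put $M=(n')^vd^{-e}$.

Let $\mG$ be the Gram matrix of the $\vy_i$. Given $\mG$, the rows of $\mX$ are independent $\mathcal N(0,\mG)$ vectors. Hence each block satisfies $\E[\hat\mG\mid\mG]=\mG$ and
\begin{equation}
\E[\hat\mG_{ik}\hat\mG_{i'k'}\mid\mG]=\mG_{ik}\mG_{i'k'}+\tfrac1q\mG_{ii'}\mG_{kk'}+\tfrac1q\mG_{ik'}\mG_{ki'} .
\label{eq:wishart}
\end{equation}

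\paragraph{First moment.} We have $\E[f\mid\mG]=\sum_\pi\prod_{uu'}\mG_{\pi(u)\pi(u')}^2$. Suppose that $\ell(1)=\ell(2)$ and that $\pi$ maps into this subspace. Every edge has an inner endpoint. So, for $c$ small, all $e$ factors exceed $c/d$ with probability at least $1/2$. It follows that $\E f\ge cM$.

\paragraph{Second moment.} Write $f^2$ as a sum over pairs $(\pi,\pi')$ and apply \eqref{eq:wishart} to each of the $2e$ blocks. Fix a choice of one of the three terms for every block, and call a block \emph{switched} if the second or third term is chosen. Fix also the coincidences $\pi(u)=\pi'(u')$ among inner vertices, and let $I$ be the set of the vertices $u$ that occur in them. The number of such choices is bounded.

Let $S^-$ consist of the edges with two switched blocks, and $S^+$ of the edges with at least one. Let $\bar h_u$ be half the number of switched blocks at $u$. It is the average of the degrees of $u$ in $S^-$ and $S^+$. The switched blocks carry the factor $\prod_uq^{-\bar h_u}$.

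What remains is a product of $4e$ entries of $\mG$, which we view as a multigraph on the points used. The product vanishes unless each component of this multigraph lies in one subspace. The multigraph contains the image of $H-S^-$ under $\pi$. Every point in the image of $\pi'$ is connected to the image of $\pi$: follow a path in $H$ towards a root until the root or a switched block is reached. Hence at most $\kappa(S^-)$ components contain no root, and at most $L^{\kappa(S^-)}(2n')^{2v-|I|}$ pairs $(\pi,\pi')$ contribute. If $\ell(1)\ne\ell(2)$, there is no contribution unless $S^-$ separates the roots.

A diagonal entry of $\mG$ can arise only from a switched block, at an endpoint that is a root or belongs to $I$. So the number $\lambda$ of diagonal entries is at most $2\sum_{u\in I\cup\{1,2\}}\bar h_u$. Each other entry is an inner product $\ip{\va_i}{\va_k}$ in which at least one vector is random. By H\"older's inequality, the product has expectation $O(d^{-2e+\lambda/2})$. The contribution of our choice to $\E f^2/M^2$ is therefore at most a constant times
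\begin{equation}
L^{\kappa(S^-)}(d/q)^{\bar h_1+\bar h_2}\prod_{u\text{ inner}}\max\big\{q^{-\bar h_u},\ (d/q)^{\bar h_u}/n'\big\}.
\label{eq:term}
\end{equation}

This equals $1$ if no block is switched. In general, replacing $(q,n')$ by $(p,n)$ changes \eqref{eq:term} by a factor $\log^{O(1)}d$. Since $-\log L_h$ is convex in $h$ and $\kappa(S^-)\le\kappa(S^+)$, the result is at most $\sqrt{W(S^-)W(S^+)}$. For a good pattern we conclude that
\[
\E f^2=O(M^2)\ \text{ if }\ell(1)=\ell(2),\qquad \E f^2\le M^2d^{-A}\log^{O(1)}d\ \text{ if }\ell(1)\ne\ell(2).
\]

\paragraph{Conclusion.} In the first case, the Paley--Zygmund inequality shows that $f\ge M/\log d$ with probability at least $c$. The two points are then joined with probability at least $1-e^{-cJ}$. In the second case, Markov's inequality shows that they are joined with probability at most $d^{-A}\log^{O(1)}d$. A union bound over at most $d^{4C}$ pairs gives exact clustering. The same moment bounds with $J=1$ give the last claim of the theorem.

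\subsection{Patterns with inner degree $j\ge3$}

In the next lemma $p$ and $t$ are free parameters in \eqref{eq:W} and in $L_h$; the relation $t=p^2/d$ is not assumed.

\begin{lemma}\label{lem:pattern}
For every $j\ge3$, $\eps\in(0,1)$, and $C\ge1$, there is a pattern that is good whenever
\[
d^\eps\le t\le p\le d,\qquad n\ge(p^2/t)^{j-1},\qquad L\le\min\{d^C,d^{-\eps}L_j\}.
\]
\end{lemma}

\begin{proof}
There are $\zeta>0$ and arbitrarily large $j$-regular, $j$-edge-connected graphs $\Gamma$ in which every set $B$ of at most half the vertices has at least $\zeta|B|$ outgoing edges. Random regular graphs have these properties \cite{bol88,bol01}. Put
\[
s=j+\lceil(A+C)/\eps\rceil,\qquad R=j(4s+A)/\eps,\qquad R'=2(R+2s)/\zeta .
\]
Take $\Gamma$ so large that it contains $2s$ edges at mutual distance greater than $R'$. We call these edges ports. Delete each port and join both of its endpoints to a root, using root $1$ for $s$ of the ports and root $2$ for the others. This defines $H$. Inner vertices have degree $j$, the roots have degree $2s$, and every nonempty set of inner vertices has at least $j$ outgoing edges.

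The assumption on $n$ gives $L_h=p^h$ for $h\le j-1$. Consider a component of $H-S$ without a root, and let $b\ge j$ be the sum of $h_u$ over its vertices. If it is a single vertex, then $b=j$, and it contributes $L/L_j\le d^{-\eps}$ to \eqref{eq:W}. Otherwise all its vertices have $h_u\le j-1$, and it contributes $Lp^{-b}\le d^{-\eps}p^{j-b}\le d^{-\eps b/j}$. An inner vertex in the component of a root contributes $p^{-h_u}$. Since every edge has an inner endpoint,
\begin{equation}
W(S)\le(p/t)^{h_1+h_2}\,d^{-\eps|S|/j}\le d^{4s-\eps|S|/j}.
\label{eq:crude}
\end{equation}
This settles the case $|S|\ge R$.

Let $|S|<R$. After the ports and the edges of $S$ are deleted from $\Gamma$, the components with at most half the vertices have total size at most $R'$. Hence $H-S$ has a component $D$ such that the set $B$ of inner vertices outside $D$ satisfies $|B|\le R'$. Call an edge at a root \emph{affected} if it lies in $S$ or its inner endpoint lies in $B$, and let $a$ be the number of affected edges. We claim that
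\begin{equation}
\sum_{u\in D\text{ inner}}h_u\ge a .
\label{eq:affected}
\end{equation}

Consider a port. If both its endpoints lie in $D$, each of its affected edges is in $S$ and is itself counted on the left. If an endpoint $u$ lies in $B$, let $B_u$ be the component of $u$ in the subgraph of $\Gamma$ induced by $B$. No other port meets $B_u$. At least $j$ edges of $\Gamma$ leave $B_u$, all of them end in $D$, and at most one is a port. So at least $j-1\ge2$ edges of $S$ lead from $B_u$ to $D$. These account for the two root edges of the port. Different ports use different edges, which proves \eqref{eq:affected}.

The components other than $D$ contribute at most $1$, apart from the factor for the roots, and $h_1+h_2\le a$. Therefore $W(S)\le L(p/t)^ap^{-a}=Lt^{-a}$, and the factor $L$ is absent if $D$ contains a root. If some root lies outside $D$, which is the case when $S$ separates the roots, then all its edges are affected, and $W(S)\le Lt^{-2s}\le d^{-A}$. If both roots lie in $D$ and $a\ge1$, then $W(S)\le d^{-\eps}$. If $a=0$ and $S\ne\emptyset$, the first inequality in \eqref{eq:crude} gives $W(S)\le d^{-\eps/j}$.
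\end{proof}

We return to $t=p^2/d$. Suppose that $n\ge d^2$ and $L\le d^{-\eps}\max_{j\ge3}L_j$. The smallest maximizing $j$ satisfies $d^{j-1}\le n$, because $n<d^{j-1}$ implies $L_{j-1}\ge L_j$. In particular $j\le C+1$, and Lemma~\ref{lem:pattern} applies.

If $n<d^2$, then $\max_{j\ge3}L_j=L_3\le L_2\le p^2$, and hence $L_3\le(p^3L_3)^{2/5}=(nt^3)^{2/5}$. It thus remains to treat the case $L\le d^{-\eps}\min\{L_2,(nt^3)^{2/5}\}$.

\subsection{Subdivided patterns}

Since $W$ increases with $L$, we may replace $L$ by $d^{-\eps/2}\min\{L_2,(nt^3)^{2/5}\}$. Then $d^{\eps/2}\le L\le p^2$. Put
\[
\tilde p=\sqrt L,\qquad \tilde t=\min\{t,\sqrt L\},
\]
and let $\tilde L_h$ and $\tilde W$ be defined with these parameters. We have $n\tilde t^3\ge d^{\eps/2}L^{5/2}$. If $\tilde t=t$ this follows from the choice of $L$, and otherwise from $n\ge L_2$. Hence $\tilde L_3\ge d^{\eps/4}L$ and $n\ge(\tilde p^2/\tilde t)^2$. Lemma~\ref{lem:pattern}, with $j=3$ and $\eps/4$ in place of $\eps$, gives a pattern $\tilde H$ that is good for $\tilde W$.

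Obtain $H$ from $\tilde H$ by replacing each edge with a path having $\lceil4/\eps\rceil$ interior vertices. Given $S\subseteq E(H)$, let $\tilde S$ consist of the edges of $\tilde H$ whose paths meet $S$. Then $\tilde S$ is nonempty, or separates the roots, exactly when the same is true of $S$. It suffices to show that $W(S)\le\tilde W(\tilde S)$.

Consider a path that meets $S$. Call one of its two ends \emph{cut} if the edge at that end lies in $S$. An uncut end contributes a factor $1/L_1=1/p$ through the last interior vertex that remains attached to it. A segment between consecutive edges of $S$ is a component without a root. It contributes $L/L_2\le d^{-\eps/2}$ if it is a single vertex, and $L/p^2\le1$ otherwise. If both ends are cut, the segments cover the interior of the path and together contribute at most $\max\{L/p^2,d^{-2}\}=L/p^2$. In all cases, the interior of the path contributes at most the product of $\tilde p/p$ for each cut end and $1/\tilde p$ for each uncut end.

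Assign these factors to the vertices of $\tilde H$. An inner vertex with $h$ edges in $\tilde S$, of which $h'$ are cut at this vertex, receives in total
\[
(\tilde p/p)^{h'}\,\tilde p^{-(h-h')}\max\{p^{-h'},(p/t)^{h'}/n\}\le\max\{\tilde p^{-h},(\tilde p/\tilde t)^{h}/n\}=1/\tilde L_h .
\]
In the same way a root receives at most $(\tilde p/\tilde t)^h$. The remaining components without a root correspond to those of $\tilde H-\tilde S$. This proves $W(S)\le\tilde W(\tilde S)$ and completes the proof of Theorem~\ref{thm:alg}. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Let $k=\lceil d^\delta\rceil$, where $\delta$ is small in terms of $\eps$ and $C$. We construct a random variable $w$, which may depend on the labels and on $\mPh$, such that
\begin{equation}
\E_0[wf]=\E_1f\ \text{ whenever }\deg f\le2k,\qquad \E_0(w-1)^2\le d^{-2\delta}.
\label{eq:goal}
\end{equation}
Then $\E_1f-\E_0f=\E_0[(w-1)(f-\E_0f)]$, and the Cauchy--Schwarz inequality gives the theorem.

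The construction has two parameters. If $n\le d^2$, let $b=0$ and define $\theta\in[0,1/2]$ by $d^{1-\theta}=pd^{\eps/3}$. If $n>d^2$, let $b=1$ and $\theta=0$. In both cases put
\[
\nu=nd^{-\theta}\ge1,\qquad \omega=d^{-(1-\theta)/2}\le d^{-1/4}.
\]

\subsection{A generating function for the polynomials}

The Hermite tensors are defined by $e^{\ip{\vz}{\vx}-\|\vz\|^2/2}=\sum_r\ip{\He_r(\vx)}{\vz^{\otimes r}}/r!$. Let $\varphi_r,\varphi'_r$ for $r\ge0$ and $\psi_r$ for $r\ge1$ be symmetric tensors of order $r$ over $\R^p$ with indeterminate entries. Set $\varphi(\vx)=\sum_r\ip{\varphi_r}{\He_r(\vx)}/r!$, and define $\varphi'$ and $\psi$ likewise, with $\psi_0=0$. An entry of a tensor of order $r$ is given weight $r$, and we compute modulo monomials of weight greater than $2k$. All power series in $\psi$ are then finite sums.

The coefficients of
\[
\Pi=\varphi(\vx_1)\varphi'(\vx_2)\prod_{i\ge3}(1+\psi(\vx_i))
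\]
span the polynomials of degree at most $2k$ that are symmetric in $\vx_3,\dots,\vx_N$. Both conditional laws are invariant under permutations of these points, and $w$ will be invariant as well. The first part of \eqref{eq:goal} therefore follows from $\E_0[w\Pi]=\E_1\Pi$.

By orthogonality, the matrices $\mV_\ell=\mPh\mU_\ell$ are independent and standard Gaussian. Let $\mV$ be one of them, let $\vx=\mV\va$ and $\vx'=\mV\va'$ be two points of its cluster, and put
\[
\bar\psi=\E[\psi(\vx)\mid\mV],\qquad Z=\E(1+\bar\psi)^n,\qquad [\![g]\!]=Z^{-1}\E[g\,(1+\bar\psi)^n].
\]
Independence of the clusters gives
\begin{equation}
\E_1\Pi=Z^L\,T,\qquad T=[\![\varphi(\vx)\varphi'(\vx')(1+\bar\psi)^{-2}]\!].
\label{eq:T}
\end{equation}

\subsection{Diagrams and their random variables}

A \emph{diagram} $H$ is a loopless multigraph with two roots and at most $k$ edges, in which all degrees are even and all inner vertices have positive degree. It need not be connected. Its numbers of inner vertices and edges satisfy $v(H)\le e(H)\le k$. Given symmetric tensors at the vertices, with orders equal to the degrees, $\val_H$ denotes their contraction along the edges. The \emph{value} of $H$ is $\val_H(\varphi,\varphi',\psi)$, where tensors $\varphi_r$ and $\varphi'_r$ sit at the roots and tensors $\psi_r$ at the inner vertices.

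For even $r\ge2$ let $\mu_r=\E\ip{\va}{\va'}^r$, so that $d^{-r/2}\le\mu_r\le1/d$. Define
\[
Q_r^{(\ell)}=\frac1{\lambda_r}\sum_{i:\,\ell(i)=\ell}\big(\He_r(\vx_i)-(1-b)\E[\He_r(\vx_i)\mid\mV_\ell]\big),\qquad \lambda_r=n(1-\mu_r)+bn^2\mu_r .
\]
We have
\begin{equation}
\lambda_r\ge n/2,\qquad\text{and}\qquad\lambda_r\ge\max\{n,n^2d^{-r/2}\}\ \text{ if }b=1.
\label{eq:lambda}
\end{equation}
Given $\va$ and $\va'$, the points $\vx$ and $\vx'$ are standard Gaussian with correlation $\ip{\va}{\va'}$. Hence $Q_r^{(\ell)}$ is centered, and every symmetric tensor $\Theta$ satisfies
\begin{equation}
\E\ip{\Theta}{\He_r(\vx)}^2=r!\,\|\Theta\|_F^2,\qquad \E\ip{\Theta}{Q_r^{(\ell)}}^2=r!\,\|\Theta\|_F^2/\lambda_r .
\label{eq:cov}
\end{equation}

Let $H$ be a diagram with $v$ inner vertices and $e$ edges. Place Hermite tensors of $\vx_1$ and $\vx_2$ at the roots and tensors $Q^{(\ell_1)},\dots,Q^{(\ell_v)}$ at the inner vertices. Let $w_H$ be the average of the resulting contraction over all tuples of distinct labels $\ell_1,\dots,\ell_v\notin\{\ell(1),\ell(2)\}$. The diagram $\emptyset$ without edges has $w_\emptyset=1$.

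Tuples with different underlying sets give uncorrelated terms, and each set has $v!$ orderings. The contraction is the inner product with a fixed tensor of squared norm $p^e$, and the tensors at the vertices are independent. Since $L\ge d^\eps\ge2k+4$ and all degrees are at most $k$, \eqref{eq:cov} gives
\begin{equation}
\E_0w_H^2\le(2k/L)^v\,k^{2e}p^e\prod_{u\text{ inner}}\lambda_{\deg u}^{-1}.
\label{eq:wnorm}
\end{equation}

Using the independence of the clusters once more, we obtain
\begin{equation}
\E_0[w_H\Pi]=Z^L\,\val_H(R,R',F),
\label{eq:wH}
\end{equation}
where $R_r=[\![\He_r(\vx)\varphi(\vx)(1+\bar\psi)^{-1}]\!]$, the tensor $R'_r$ is the same with $\varphi'$, and
\begin{equation}
F_r=\frac n{\lambda_r}[\![\He_r(\vx)(\psi(\vx)-\bar\psi)(1+\bar\psi)^{-1}]\!]+\frac{bn}{\lambda_r}[\![\He_r(\vx)]\!].
\label{eq:F}
\end{equation}
By \eqref{eq:T} and \eqref{eq:wH}, the task is to write $T$ as a linear combination of the $\val_H(R,R',F)$ with controlled coefficients.

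\subsection{Expansion of $T$, $R$, and $F$}

\begin{lemma}\label{lem:sphere}
Let $\Lambda$ be a loopless multigraph with $E$ edges that contains a forest with $s$ edges. Let the $\va_u$ be independent and uniform on the unit sphere of $\R^d$. Then $\E\prod_{uu'\in\Lambda}\ip{\va_u}{\va_{u'}}$ vanishes unless all degrees are even, and its absolute value is at most $E^Ed^{-\max\{E/2,s\}}$.
\end{lemma}

\begin{proof}
The first claim follows by changing the sign of one vector. For the second, the tensor $\E\,\va^{\otimes2j}$ is the sum, over pairings of its indices, of products of Kronecker deltas, divided by $d(d+2)\cdots(d+2j-2)$. There are at most $E^E$ ways to choose a pairing at every vertex. Each choice splits the edges into some number $r$ of closed trails and contributes at most $d^{r-E}$. Every trail has at least two edges, and at least one edge outside the forest. Hence $r\le\min\{E/2,E-s\}$.
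\end{proof}

\begin{lemma}\label{lem:expand}
Let $K=200(2k^2)^{2C}$, and let $r\le k$ be even. Each of $T$, $R_r$, $R'_r$, and $F_r$ is a linear combination of loopless networks of the indeterminate tensors, in which all tensors have even order. Say that a term has type $(v,e)$ if it has $e$ contracted edges and $v$ copies of $\psi$, or $v+1$ copies in the case of $F_r$. Then:
\begin{enumerate}
\item[(i)] The terms of $R_r$, $R'_r$, and $F_r$ with $v=0$ add up to $\varphi_r$, $\varphi'_r$, and $\psi_r$, respectively, and $F_r$ has no term without $\psi$. The term of $T$ of type $(0,0)$ is $\varphi_0\varphi'_0$.
\item[(ii)] For every other type with at most $k$ edges and at most $k$ copies of $\psi$, the absolute values of the coefficients add up to at most $(K\nu)^v(K\omega)^e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\E\,\He_r(\vx)=0$ for $r>0$, together with $\E[\He_r(\vx)\psi(\vx)]=\psi_r$ and $\E[\He_r(\vx)\bar\psi]=\mu_r\psi_r$, the first of these two identities for $\varphi$ and $\varphi'$, and the definition of $\lambda_r$.

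For (ii), regard each factor $\bar\psi$ as a new independent point of the cluster that carries the function $\psi$. Expand the expression inside $[\![\cdot]\!]$ in powers of $\bar\psi$. We call the points of a resulting term, including $\vx$ and $\vx'$, its \emph{seed}. Next expand
\[
(1+\bar\psi)^n=e^{n\log(1+\bar\psi)}=\sum_{s\ge0}\frac{n^s}{s!}\sum_{i_1,\dots,i_s\ge1}\ \prod_{l=1}^s\frac{(-1)^{i_l-1}}{i_l}\,\bar\psi^{\,i_l}.
\]
A term of this sum adds $s$ \emph{bundles} of points, of sizes $i_1,\dots,i_s$.

To average over $\mV$, we use the Gaussian identity
\[
\E_\mV\Big[\He_r(\mV\va)\prod_ue^{\ip{\vz_u}{\mV\va_u}-\|\vz_u\|^2/2}\Big]=\Big(\sum_u\ip{\va}{\va_u}\vz_u\Big)^{\otimes r}\exp\Big(\sum_{u<u'}\ip{\va_u}{\va_{u'}}\ip{\vz_u}{\vz_{u'}}\Big),
\]
in which one of the unit vectors $\va_u$ may equal $\va$, and $r=0$ for $T$. By linearity, the powers $\vz_u^{\otimes h}$ may be replaced by the coefficient tensors of the function carried by $u$. The result is a sum of networks. Each is specified by a loopless multigraph on the points that carry a function, and by an assignment of the $r$ free indices to these points. Call a free index \emph{moved} if it is not assigned to $\vx$. Let $\Lambda$ be the multigraph enlarged by one edge from $\vx$ to the location of each moved index. The network has coefficient $\prod_{uu'\in\Lambda}\ip{\va_u}{\va_{u'}}$, divided by the factorials of the multiplicities of its contracted edges.

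Now average over the $\va_u$. By Lemma~\ref{lem:sphere}, and because $r$ is even, only tensors of even order survive. Say that two points are linked if they are connected through edges of $\Lambda$ and common bundles. The bundles that are not linked to the seed factor out, and their total is $Z$. Division by $Z$ therefore leaves exactly the terms in which every bundle is linked to the seed.

In such a term, shrinking the seed and each bundle to single vertices makes $\Lambda$ connected, so $\Lambda$ contains a forest with $s$ edges. It has $E\le2k$ edges. By Lemma~\ref{lem:sphere}, the factor $n^s$ and the average over the $\va_u$ together contribute at most
\[
n^s(2k)^Ed^{-(1-\theta)E/2-\theta s}=\nu^s(2k\omega)^E .
\]

It remains to count the terms with $v_0\le k$ copies of $\psi$ and $e$ contracted edges. The choices of the seed and of the bundle sizes have numerical coefficients of total absolute value at most $\sum_{i\ge0}(i+2)2^{v_0-i}=6\cdot2^{v_0}$. Each contracted edge has at most $2k^2$ positions and so contributes $4k^3\omega$. The free indices contribute at most $(1+2k^2\omega)^r\le2$, and at most $(2k^2\omega)^r$ if $\vx$ carries no function.

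For $T$, $R_r$, and $R'_r$ we have $s\le v_0$, and the total is at most $12(2\nu)^{v_0}(4k^3\omega)^e$. When $v_0=0$, the series $T$ has just one term with $e$ edges, and its coefficient is at most $(2k\omega)^e$. In the first summand of \eqref{eq:F} the seed contains a copy of $\psi$, so $s\le v_0-1$. By \eqref{eq:lambda}, the total is at most $24\cdot2^{v_0}\nu^{v_0-1}(4k^3\omega)^e$. The second summand occurs only for $b=1$, where $\nu=n$ and $\omega=d^{-1/2}$. Its total is at most $6\cdot2^{v_0}\nu^{v_0-1}(4k^3\omega)^e$ times
\[
\frac{n^2}{\lambda_r}(2k^2\omega)^r\le(2k^2)^r\min\{1,d^{C-r/2}\}\le(2k^2)^{2C}.
\]
Here we used \eqref{eq:lambda} and $2k^2\le\sqrt d$. These bounds imply (ii).
\end{proof}

\subsection{Inversion and the norm of $w$}

On formal linear combinations of diagrams define the norm
\[
\Big\|\sum_Hc_HH\Big\|_*=\sum_H|c_H|\,(K^2\nu)^{-v(H)}(K^2\omega)^{-e(H)} .
\]
Insert the expansions of Lemma~\ref{lem:expand} at all vertices of a diagram $H$. This creates no loops, and a term of type $(v,e)$ adds $v$ inner vertices and $e$ edges. Networks with more than $k$ edges have weight greater than $2k$ and are dropped. We obtain a combination of diagrams $\mathcal DH$ whose value is $\val_H(R,R',F)$. Extend $\mathcal D$ linearly.

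At each vertex, the terms with $v\ge1$ have total relative norm at most $\sum_{v\ge1,e\ge0}K^{-v-e}\le4/K$. Hence
\[
\|\mathcal DH-H\|_*\le\big((1+4/K)^{k+2}-1\big)\|H\|_*\le\tfrac12\|H\|_* .
\]
So $\mathcal D$ is invertible, and its inverse has norm at most $2$. By Lemma~\ref{lem:expand}, $T$ is the value of a combination of diagrams of norm at most $4$. Let $\sum_Hc_HH$ be the image of this combination under $\mathcal D^{-1}$. It has norm at most $8$, and $c_\emptyset=1$ because every diagram in $\mathcal DH-H$ has an inner vertex. Define
\[
w=\sum_Hc_Hw_H .
\]
By \eqref{eq:T} and \eqref{eq:wH}, we have $\E_0[w\Pi]=\E_1\Pi$.

For the second part of \eqref{eq:goal}, the triangle inequality gives
\[
\E_0(w-1)^2\le64\max_{H\ne\emptyset}\ (K^2\nu)^{2v(H)}(K^2\omega)^{2e(H)}\,\E_0w_H^2 .
\]
Write the degrees of $H$ as $2j_u$, so that $e=\sum_uj_u\ge1$. By \eqref{eq:wnorm} and $v\le e$, the quantity under the maximum is at most
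\begin{equation}
(2k^3K^8)^e\,(p\omega^2)^{j_1+j_2}\prod_{u\text{ inner}}\frac{\nu^2(p\omega^2)^{j_u}}{L\lambda_{2j_u}} .
\label{eq:cost}
\end{equation}
Let $\eta=\eps^2/(2C)$. We claim that each vertex of degree $2j$ contributes at most $d^{-\eta j}$.

If $n\le d^2$, then $p\omega^2=d^{-\eps/3}$ and $\nu=d^{\eps/3}np/d$. By \eqref{eq:lambda}, an inner vertex contributes at most $2d^{2\eps/3}(L_2/L)\,d^{-\eps j/3}\le d^{-\eps j/3}$.

If $n>d^2$, then $p\omega^2=p/d\le d^{-\eps}$. By \eqref{eq:lambda}, an inner vertex contributes at most $L_j/L$. Since $L_1\le L_2$ in this case, $L_j/L\le\min\{d^{-\eps},d^{C-\eps j}\}$ for all $j\ge1$. The first of these bounds proves the claim for $j\le2C/\eps$, and the second proves it for larger $j$.

Thus \eqref{eq:cost} is at most $(2k^3K^8d^{-\eta})^e$. For small $\delta$ and large $d$ this is at most $d^{-2\delta}/64$, which establishes \eqref{eq:goal}. \qed

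\section{Proofs of Theorem \ref{thm:spec} and Proposition \ref{prop:stat}}\label{app:spec}

Let $q=\lfloor p/2\rfloor$, and in this appendix put $t=q^2/d$. Let $\mPh'$ and $\mPh''$ be the two row blocks of $\mPh$. Define the $q\times q$ matrices
\[
\boldsymbol\xi_i=(\mPh'\vy_i)(\mPh''\vy_i)^T,\qquad\boldsymbol\mu_\ell=\mPh'\mU_\ell(\mPh''\mU_\ell)^T/d,\qquad\vz_i=\boldsymbol\xi_i-\boldsymbol\mu_{\ell(i)} .
\]
Given $\mPh$ and the labels, the $\vz_i$ are independent and centered.

For a fixed matrix $\mW\ne0$, the ratio $\|\mPh'\mW\|_F^2/\|\mW\|_F^2$ is a convex combination of independent $\chi^2_q$ variables. We apply this once for each block and use the standard bound on the norm of a Gaussian matrix. With probability $1-o(1)$, uniformly in $k\ne\ell$, this gives $\|\mPh'\mU_\ell\|,\|\mPh''\mU_\ell\|\le3\sqrt d$, $\|\boldsymbol\mu_\ell\|\le9\sqrt{q/d}$, and
\begin{equation}
\|\boldsymbol\mu_\ell\|_F^2=(1+o(1))t,\qquad\|\boldsymbol\mu_k-\boldsymbol\mu_\ell\|_F^2=(2+o(1))\big(1-\aff(\cS_k,\cS_\ell)^2\big)t\ge\eps t .
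\label{eq:means}
\end{equation}
Fix such a $\mPh$, and fix the labels.

The variable $\ip{\boldsymbol\xi_i}{\mW}$ is a quadratic form in $\sqrt d\,\va_i$ whose matrix has spectral and Frobenius norms at most $9$ times those of $\mW$. A product of spheres of radius $\sqrt d$ has dimension-free Gaussian concentration \cite{ledoux}. Centered vectors with this property obey the Hanson--Wright inequality \cite{adamczak}. So for every set $I$ of points and every $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}
\Big|\sum_{i\in I}\ip{\vz_i}{\mW}\Big|=O\big(\sqrt{|I|u}\,\|\mW\|_F+u\|\mW\|\big).
\label{eq:hw}
\end{equation}

\subsection{Proof of Theorem \ref{thm:spec}}

Let $\mM$ and $\mZ$ be the $N\times q^2$ matrices with rows $\boldsymbol\mu_{\ell(i)}$ and $\vz_i$. Let $\mP$ project onto the span of the $\boldsymbol\mu_\ell$, and put $\mB=\mM+\mZ\mP$ and $\mZ_1=\mZ(\mI-\mP)$. Then $\mA$ is the off-diagonal part of $\mB\mB^T+\mZ_1\mZ_1^T$.

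By \eqref{eq:hw}, the linear functionals of $\vz_i$ are subexponential. Hence the covariance of $\vz_i$ has norm $O(1)$, and Minkowski's inequality gives $\E\max_i\|\mathbf D\vz_i\|^2=O(\|\mathbf D\|_F^2\log^2N)$ for every fixed linear map $\mathbf D$. We also use the following bound from \cite{tropp}, valid for independent vectors $\mathbf r_i\in\R^s$:
\[
\E\Big\|\sum_i\mathbf r_i\mathbf r_i^T\Big\|=O\Big(\Big\|\sum_i\E\,\math r_i\mathbf r_i^T\Big\|+\log(2s)\,\E\max_i\|\mathbf r_i\|^2\Big).
\]

Let $\mZ_2$ be an independent copy of $\mZ_1$. The bound gives $\E\|\mZ_2\|^2=O(N+q^2\log^3N)$. Applied to the rows of $\mZ_1\mZ_2^T$ given $\mZ_2$, it gives $\E\|\mZ_1\mZ_2^T\|^2=O(N^2+Nq^2\log^3N)$. By decoupling, the off-diagonal part of $\mZ_1\mZ_1^T$ has expected norm at most $4\E\|\mZ_1\mZ_2^T\|$. The diagonal of $\mB\mB^T$ has expected norm $O(t+L\log^2N)$. Since $L=O(d^{-\eps}t)$ and $n\ge d$, we obtain
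\[
\E\|\mA-\mB\mB^T\|=O\big((N+q\sqrt N+t)\log^2N\big)=o(nt),\qquad\E\|\mB-\mM\|_F^2=O(NL)=o(Nt).
\]

Weyl's inequality gives $\|\mA_L-\mB\mB^T\|\le2\|\mA-\mB\mB^T\|$. The square roots of two positive semidefinite matrices differ in norm by at most the square root of their distance \cite{bhatia}. Both matrices have rank at most $L$, so $\|\mA_L^{1/2}-(\mB\mB^T)^{1/2}\|_F^2=o(Nt)$ in probability. The rows of $(\mB\mB^T)^{1/2}$ are an isometric image of the rows of $\mB$. Thus the rows of $\mA_L^{1/2}$ have total squared distance $o(Nt)$ from an isometric image of the means $\boldsymbol\mu_{\ell(i)}$. The same then holds for the centers assigned to them by approximate $L$-means.

Discard the $o(N)$ points whose center is at distance at least $\sqrt{\eps t}/2$ from their mean. By \eqref{eq:means}, the remaining points of different subspaces have different centers. All but $o(L)$ subspaces retain a point, and there are only $L$ centers. So all but $o(L)$ subspaces use exactly one center, and the clustering error is $o(1)$. \qed

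\subsection{Proof of Proposition \ref{prop:stat}}

Let $\mathcal W$ be the set of $q\times q$ matrices with $\|\mW\|_F\le1$ and $\|\mW\|\le10/\sqrt q$, and define $\|\boldsymbol\xi\|_{\mathcal W}=\max_{\mW\in\mathcal W}\ip{\boldsymbol\xi}{\mW}$. The estimator maximizes $\sum_\ell\|\sum_{i\in I_\ell}\boldsymbol\xi_i\|_{\mathcal W}$ over all partitions into $L$ sets $I_\ell$ of size $n$.

The symmetric convex body $\mathcal W$ has a $1/2$-net of size at most $5^{q^2}$ in its own norm. Apply \eqref{eq:hw} with $u=2q^2+2n\log N$ to all points of the net and all sets $I$ of size $n$. With probability $1-o(1)$, uniformly in $I$,
\[
\Big\|\sum_{i\in I}\vz_i\Big\|_{\mathcal W}=O\big(\sqrt{nu}+u/\sqrt q\big)=o(n\sqrt t),
\]
where we used $n/d\to\infty$ and \eqref{eq:regime}.

Since $\boldsymbol\mu_\ell/\|\boldsymbol\mu_\ell\|_F\in\mathcal W$, the true partition has objective value $(1-o(1))N\sqrt t$. A set whose label proportions are $\pi_1,\dots,\pi_L$ contributes at most $n\|\sum_\ell\pi_\ell\boldsymbol\mu_\ell\|_F+o(n\sqrt t)$. By \eqref{eq:means},
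\[
\Big\|\sum_\ell\pi_\ell\boldsymbol\mu_\ell\Big\|_F^2=\sum_\ell\pi_\ell\|\boldsymbol\mu_\ell\|_F^2-\frac12\sum_{k,\ell}\pi_k\pi_\ell\|\boldsymbol\mu_k-\boldsymbol\mu_\ell\|_F^2\le t\Big(1+o(1)-\frac\eps2\big(1-\max_\ell\pi_\ell\big)\Big).
\]
Hence $\max_\ell\pi_\ell=1-o(1)$ on average over the sets of a maximizing partition. Sets with $\max_\ell\pi_\ell>1/2$ have distinct majority labels, so the clustering error is $o(1)$. \qed

\end{document}
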